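\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Raise}{\textsc{Raise}}

\begin{document}

\title{Optimal Regret at the Cost of One Ellipsoid:\\ Online Pricing with Reserve Prices in Quadratic Time and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data broker who posts prices for $T$ queries, each described by $n$ features, has had to choose between efficiency and regret. The ellipsoid mechanism needs $O(n^2)$ time per round and $O(n^2)$ space, but its regret bound is $O(n^2\log T)$. The known mechanisms with doubly logarithmic regret keep the history of transactions. We show that this choice is unnecessary. We give a randomized mechanism that respects arbitrary reserve prices, stores $O(n^2)$ words of $O(\log T)$ bits, and performs $O(n^2)$ operations in every round. On every fixed sequence of queries, its expected regret is $O(n\log\log T+n^3\log n)$. The first term is optimal even with unlimited time and space. The main tool is a nested search through small caps of convex sets, which learns as much from one lost sale, up to a constant factor, as the mechanisms with full memory. For short horizons and market values with uncertainty $\delta$, a second mechanism attains regret $O(n\log T+\delta T)$ with one rank-one update per round.
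\end{abstract}

\section{Introduction}

In a personal data market, a broker answers queries over data supplied by individuals and compensates them for their loss of privacy. The total compensation is a floor, or reserve price, on what she can charge. She does not know what a query is worth to its buyer, and she observes only whether her price is accepted. Niu, Zheng, Wu, Tang, and Chen~\cite{niu} modeled this as contextual pricing with a reserve price constraint. Building on Cohen, Lobel, and Paes Leme~\cite{cohen}, they obtained regret $O(n^2\log T)$ while storing a single ellipsoid. They set aside the mechanisms with lower regret~\cite{lobel,leme} as too expensive for an online market.

Liu, Paes Leme, and Schneider~\cite{liu} have since achieved regret $O(n\log\log T+n\log n)$, against a lower bound of $\Omega(n\log\log T)$. Their mechanism retains the inequalities learned in past rounds and runs in time polynomial in $n$ and $T$. In this paper, we ask whether the optimal rate can be reached with the resources of the ellipsoid mechanism. There are three challenges.

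The first is that an ellipsoid cannot record cautious progress. To lose only $O(\log\log T)$ sales, the broker must price near the bottom of her estimate. An acceptance then removes a sliver of the ellipsoid, and the smallest ellipsoid around the remainder is the old one. Indeed, the mechanism of~\cite{niu} learns nothing in its conservative rounds, and Lemma~8 of that paper shows that ordinary cuts in those rounds can cause linear regret.

The second is that consumers choose the directions of the cuts. Parallel slivers can be merged into one inequality, but nearly parallel queries are rare in high dimension. Waiting for them costs an extra factor of $n$ in our regret bound.

The third is that the queries follow no distribution. A family of directions can disappear just after the broker commits her memory to it, and a reserve price can block the price she wants to test.

We meet these challenges by adding one small temporary search to the ellipsoid mechanism. The search is a stack of levels. Each level collects a bounded number of cuts and reports them to its parent as a single cut. A covering lemma shows that going one level deeper shrinks volume by a factor $n^n$, while making useful queries rarer by only a factor $n^{O(n)}$. Random restarts handle the changing queries.

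Our contributions are as follows.
\begin{itemize}
\item We obtain expected regret $O(n\log\log T+n^3\log n)$ with $O(n^2)$ worst-case time per round and $O(n^2\log T)$ bits of memory (Theorem~\ref{thm:main}). For fixed $n$, this is a constant number of machine words. We know of no earlier mechanism in general dimension that combines doubly logarithmic regret with memory polylogarithmic in $T$.
\item Under uncertainty $\delta$, we obtain expected regret $O(n\log T+\delta T)$ with one matrix and one vector (Theorem~\ref{thm:noise}). In the regime $\delta=O(n/T)$ of~\cite{niu}, this replaces $n^2$ by $n$. This secondary result adapts a technique of Cosson et al.~\cite{cosson}.
\end{itemize}
The results are theoretical. Our main bound is never worse than $O(n^2\log T)$, but its additive term exceeds that of~\cite{liu}, so the optimal term dominates only for extremely large $T$.

Section~\ref{sec:overview} gives the model and the main ideas. Section~\ref{sec:design} presents and analyzes the mechanism. Section~\ref{sec:ext} treats uncertainty, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

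\section{Technical Overview}\label{sec:overview}

\subsection{System Model}

In round $t\in[T]$, the broker sees a feature vector $x_t\in\R^n$ and a reserve price $q_t\ge0$. She posts a price $p_t\ge q_t$, which is accepted exactly when it is at most the market value $v_t$. Until Section~\ref{sec:ext}, we have $v_t=x_t\cdot\theta^*$ for an unknown weight vector $\theta^*$.

We assume $\|x_t\|\le1$, $\|\theta^*\|\le n$, and $v_t\le1$. This includes both weights in the unit ball and weights in the unit cube. We also assume $T\ge n\ge3$. Smaller dimensions can be padded with zeros, and if $T<n$ the regret is trivially below $n$. We write $\log$ for the binary logarithm. All hidden constants are absolute.

\subsection{Problem Formulation}

Call round $t$ \emph{live} if $q_t\le v_t$. As in~\cite{niu}, its regret is
\begin{equation}\label{eq:regret}
R_t=\begin{cases}v_t-p_t\mathbf 1\{p_t\le v_t\}&\text{if the round is live},\\ 0&\text{otherwise.}\end{cases}
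\end{equation}
The adversary is oblivious: it knows the mechanism, and it fixes $\theta^*$ and all pairs $(x_t,q_t)$ in advance. We bound $\E\sum_tR_t$ over the broker's coins. For $T\ge n^2$, every mechanism has worst-case expected regret $\Omega(n\log\log T)$. This follows by using coordinate queries and zero reserve prices to form $n$ copies of the one-dimensional problem~\cite{kl,leme}.

We measure space in bits, so that no history can be hidden in a real number. The machine has words of $\Theta(\log T)$ bits. Arithmetic, square roots, finding a leading bit, and drawing a random word have unit cost. The inputs are fixed-point numbers of $O(\log T)$ bits.

\subsection{Design Principles}

Suppose the market value is known to within $w=2^{-\ell}$. An accepted price then costs $O(w)$, so the broker can afford about $1/w$ acceptances for each rejection. Improving the accuracy from $w$ to $w^2$ in all directions requires lowering a log-volume by $O(n\ell)$. There are about $\log\log T$ such scales. Optimal regret therefore follows if each rejection lowers the log-volume by $\Omega(\ell)$. This accounting is that of~\cite{liu}. Our task is to realize it in small space.

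A first attempt fixes a direction and raises the price in steps of relative size $\eta$, using only queries within distance $\eta$ of that direction. Such queries may have frequency about $\eta^n$. We must then take $\eta\approx w^{1/n}$, and a rejection gains only about $\ell/n$. We call this the \emph{ladder search}.

The \emph{nested search} instead groups queries by the small caps that they cut from the current knowledge set. Up to a factor $n^{O(n)}$, there are only $1/\nu$ essentially different caps of volume $\nu$. After an affine change of coordinates, ruling out one cap is a new instance of one standard task, which is to cut the tip off a cone. At depth $k$, the waiting time is $n^{O(nk)}$ and the volume has fallen by $n^{nk}$. Taking $k$ proportional to $\ell/(n\log n)$ gives gain $\Omega(\ell)$. The memory used by each level depends only on $n$.

\section{Fundamental Design Under the Linear Market Value Model}\label{sec:design}

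We describe the outer mechanism and the two searches, and then analyze their performance. Three sufficiently large absolute constants appear. They are chosen in the order $C_0,C_1,C_2$.

\subsection{Ellipsoid Based Pricing Mechanism}

The broker stores an ellipsoid
\[
\mathcal E(c,A)=\{\theta:(\theta-c)^\top A^{-1}(\theta-c)\le1\}
\]
that contains $\theta^*$. Initially $c=0$ and $A=n^2I$. For a query $x$, put $\sigma=\sqrt{x^\top Ax}$ and $\underline p=x\cdot c-\sigma$. Its market value lies in $[\underline p,\underline p+2\sigma]$. Define
\[
\omega=\frac1{100n^2},\qquad \ell_0=\lceil\min\{C_2n\log n,\ \log T\}\rceil,\qquad \ell_j=2^j\ell_0,\qquad w_j=2^{-\ell_j},\qquad z_j=w_j^3.
\]
Let $J$ be the least index with $w_J\le1/T$. A round is \emph{wide} if $\sigma>w_0$ and \emph{narrow} if $\sigma\le w_J$. Otherwise it has the \emph{scale} $j<J$ for which $w_j^2<\sigma\le w_j$. Every scale satisfies $C_2n\log n\le\ell_j<\log T$.

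\paragraph{Coordinates at one scale.}
Fix a scale and drop its index. Let $B=2(A+z^2I)=LL^\top$, and put
\[
s=\sqrt{x^\top Bx},\qquad u=L^\top x/s,\qquad \xi=L^{-1}(\theta-c).
\]
The unit vector $u$ is the \emph{direction} of the query, and $x\cdot\theta=x\cdot c+s\,u\cdot\xi$. Let $\Xi$ be the image, in the coordinates $\xi$, of the ball of radius $z$ around $\theta^*$. Since $\sigma+z\|x\|\le s$ for every $x$, the set $\Xi$ lies in the unit ball.

A \emph{probe at level $y$} is the price $x\cdot c+sy$. In a round of this scale, $z/s\le w$. Hence, for every $\xi\in\Xi$,
\begin{equation}\label{eq:probe}
\text{acceptance implies } u\cdot\xi\ge y-2w,\qquad \text{rejection implies } u\cdot\xi\le y+2w.
\end{equation}
Half of the margin $2w$ is reserved for numerical error.

\paragraph{Searches.}
A search has a scale, a radius $\eta$, and an \emph{anchor} $e$, which is the direction of the round that started it. A later round is \emph{eligible} if it has the same scale and $\|u-e\|\le\eta$. The search probes in some eligible rounds. At its first rejected probe it outputs a \emph{certificate} $(G,m)$, where $G\succeq0$ and
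\[
(\xi-m)^\top G(\xi-m)\le1\quad\text{for all }\xi\in\Xi .
\]
The \emph{gain} of the certificate is $\ln\det((1-\omega)I+\omega G/4)$.

A search \emph{halts} when it deduces from accepted probes that $\Xi$ is empty. This cannot happen in a real run. It can happen in the \emph{dry run}, in which every probe is answered by an acceptance. The halting time of the dry run thus bounds the time to a real rejection.

\paragraph{Algorithm 1.}
At most one search runs at a time. In round $t$, the broker does the following.
\begin{enumerate}
\item If the round is wide, set $\hat p=x_t\cdot c$. If the running search probes in this round, let $\hat p$ be its probe. Otherwise set $\hat p=\underline p$.
\item Post $p_t=\max\{q_t,\underline p,\hat p\}$.
\item If $p_t$ is rejected and $p_t=q_t$, change nothing.
\item Otherwise, if the round is wide, perform a \emph{central cut}.
\item Otherwise, if $p_t$ is rejected, stop the search and perform a \emph{fusion} with its certificate.
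\item Otherwise, if the round has a scale $j$, toss a coin with heads probability $w_j$. On heads, discard any running search and start one of scale $j$ anchored at this round. On tails, feed the round to the running search if it is eligible.
\end{enumerate}
Step~3 applies only to rounds that are not live. In all other cases the feedback on $p_t$ is also the feedback on $\hat p$. Indeed, an acceptance gives $\hat p\le v_t$, and a rejection with $p_t>q_t$ forces $p_t=\hat p$, because $\underline p\le v_t$.

A central cut replaces the ellipsoid by the smallest one containing the half consistent with the feedback~\cite{gls}:
\[
c'=c\pm\frac{Ax}{(n+1)\sigma},\qquad A'=\frac{n^2}{n^2-1}\Big(A-\frac2{n+1}\,\frac{Axx^\top A}{\sigma^2}\Big).
\]
The sign is $+$ after an acceptance. For a fusion, put $G'=L^{-\top}GL^{-1}$ and $m'=c+Lm$. Set $(A')^{-1}=(1-\omega)A^{-1}+\omega G'$, and let $c'$ minimize
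\begin{equation}\label{eq:fusion}
(1-\omega)(\theta-c)^\top A^{-1}(\theta-c)+\omega(\theta-m')^\top G'(\theta-m').
\end{equation}
A fusion is computed over the next $n$ live rounds, during which Step~6 is suspended. A central cut in the meantime cancels it.

Central cuts and completed fusions are called \emph{updates}. After an update, the broker discards any running search. She stores a rounded ellipsoid that contains $\mathcal E(c',A')$ and whose matrix lies between $A'$ and $(1+\omega)A'$. Updates divide time into \emph{epochs}.

\subsection{The Ladder Search}

Set $\eta=2^{-\lfloor\ell/(4n)\rfloor}$, so that $2w\le\eta$. The search keeps a number $h$, initially $-1$, such that $e\cdot\xi\ge h$ on $\Xi$. In every eligible round it probes at level $h+3\eta$. Since $|(u-e)\cdot\xi|\le\eta$ on $\Xi$, \eqref{eq:probe} justifies the following rules.
\begin{itemize}
\item After an acceptance, increase $h$ by $\eta$. Halt if $h>1$.
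\item After a rejection, $h\le e\cdot\xi\le h+5\eta$ on $\Xi$. Output $G=ee^\top/(3\eta)^2$ and $m=(h+2\eta)e$.
\end{itemize}

\subsection{The Nested Search}

Define the cone $Q=\{\xi:|\xi_i|\le\xi_1\text{ for all }i\}$ and its tips $Q(h)=Q\cap\{\xi_1\le h\}$. A vector $a$ is \emph{steep} if $a_1>0$ and $\sum_{i\ge2}|a_i|\le a_1/2$. For steep $a$,
\begin{equation}\label{eq:steep}
\tfrac12a_1\xi_1\le a\cdot\xi\le\tfrac32a_1\xi_1\qquad(\xi\in Q).
\end{equation}
A closed polyhedron $K\subseteq Q$ is \emph{admissible} if $K+Q\subseteq K$ and $K$ has a point with $\xi_1<1$. A \emph{chart} is an invertible affine map $F(\xi)=M\xi+F(0)$. In the coordinates given by $F$, the vector $a$ becomes $M^{-\top}a$. We say that $F$ \emph{captures} $a$ if $M^{-\top}a$ is steep.

Put $\Lambda=n^n$, and let $N$ be the least power of two that is at least $\Lambda^{C_0}$. The next lemma supplies the recursion. Its packing step follows the idea of economic cap coverings~\cite{elr,bl}.

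\begin{lemma}\label{lem:cover}
For every admissible $K$, there is a list of at most $N$ charts that together capture all steep vectors, such that each chart satisfies the following.
\begin{enumerate}
\item[(a)] $F(K)\subseteq Q$, and the first row of $M$ is steep.
\item[(b)] $|\det M|\ge\Lambda$, and the entries of $M$ and $F(0)$ are multiples of $1/N$ in $[-N,N]$.
\item[(c)] $K\cap Q(6)\cap\{F_1<1\}$ contains a simplex of volume at least $\vol(Q(6))/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Caps.} Let $\nu=\Lambda^{-5}$, and let $a$ be steep with $a_1=1$. By \eqref{eq:steep}, $a\cdot\xi$ attains its minimum over $K$ at some point $o_a$. By admissibility, $K\cap Q(2)$ contains a translate of $Q(1)$. This translate has volume $2^{n-1}/n>\nu$, and $a\cdot\xi\le3$ on it. So for some $h\le3$, the cap $S_a=K\cap\{a\cdot\xi\le h\}$ has volume exactly $\nu$. By \eqref{eq:steep}, $S_a\subseteq Q(6)$. Put
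\[
\varphi_a(\xi)=\frac{a\cdot(\xi-o_a)}{h-a\cdot o_a}.
\]
Then $\varphi_a\ge0$ on $K$ and $S_a=K\cap\{\varphi_a\le1\}$. By convexity,
\begin{equation}\label{eq:shrink}
o_a+(\xi-o_a)/\rho\in S_a\quad\text{whenever }\xi\in K\text{ and }\rho\ge\max\{1,\varphi_a(\xi)\}.
\end{equation}
Give the $(n+1)$-dimensional space of affine functions the norm $\|\psi\|_a=\max_{S_a}|\psi|$.

\emph{Few caps suffice.} Let $\gamma=1/(64n)$. Choose steep vectors with first coordinate $1$ one at a time. Add $b$ whenever $\|\varphi_b-\varphi_a\|_a>\gamma$ for all previously chosen $a$. We show that this stops after $\Lambda^{O(1)}$ steps.

Let $\mu_a$ be the centroid of $S_a$. The set $D_a=(\mu_a+S_a)/2$ lies in $S_a$ and has volume $2^{-n}\nu$. We use the classical fact that an affine function that is nonnegative on a convex body in $\R^n$ is at most $n+1$ times its value at the centroid, everywhere on that body.

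Suppose $y\in D_a\cap D_b$. Then $1\ge\varphi_b(y)\ge\varphi_b(\mu_a)/2$, so $\|\varphi_b\|_a\le\rho:=2(n+1)$. By \eqref{eq:shrink} applied to $b$, every point of $S_a$ equals $\rho\xi'-(\rho-1)o_b$ for some $\xi'\in S_b$. Hence $\|\cdot\|_a\le2\rho\|\cdot\|_b$, and the same holds with $a$ and $b$ exchanged.

Now fix $y$ and one chosen $a$ with $y\in D_a$. Consider the functions $\varphi_b$ for all chosen $b$ with $y\in D_b$. In the norm $\|\cdot\|_a$, they lie in a ball of radius $\rho$ and are $\gamma/(2\rho)$-separated. There are therefore at most $(1+4\rho^2/\gamma)^{n+1}=\Lambda^{O(1)}$ of them. Integrating over $y\in Q(6)$ bounds the number of chosen vectors by
\[
\Lambda^{O(1)}\,2^n\vol(Q(6))/\nu=\Lambda^{O(1)}.
\]
When the selection stops, every steep $b$ with $b_1=1$ satisfies $\|\varphi_b-\varphi_a\|_a\le\gamma$ for some chosen $a$.

\emph{A chart for each cap.} Fix a chosen $a$ and omit it from the notation. Choose $r_1,\dots,r_n\in S-o$ to maximize $\Delta=|\det(r_1,\dots,r_n)|$. Let $\psi_i(\xi)$ be the coordinates of $\xi-o$ in this basis. By Cramer's rule, $|\psi_i|\le1$ on $S$. Also, $S$ contains the simplex with vertices $o,o+r_1,\dots,o+r_n$. Thus
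\[
2^{-n}\nu\le\Delta\le n!\,\nu,
\]
and this simplex has volume $\Delta/n!\ge\Lambda^{-O(1)}$.

Write $\varphi=\sum_i\lambda_i\psi_i$, where $\lambda_i=\varphi(o+r_i)\in[0,1]$. Since $\varphi$ attains the value $1$ on $S$, we may renumber so that $\lambda_1=\max_i\lambda_i\ge1/n$. Define
\[
F=\Big(\frac{\varphi+2}4,\ \frac{\psi_2}8,\ \dots,\ \frac{\psi_n}8\Big).
\]
By \eqref{eq:shrink}, $|\psi_i|\le\max\{1,\varphi\}$ on $K$. Therefore
\begin{equation}\label{eq:slack1}
F_1\ge\tfrac12\ \text{ and }\ |F_i|\le\tfrac12F_1\ (i\ge2)\ \text{ on }K,\qquad F_1\le\tfrac34\ \text{ on }S.
\end{equation}
Moreover, $|\det M|=\lambda_1/(4\cdot8^{n-1}\Delta)\ge\Lambda^2$, because $8^n\le\Lambda^2$ and $n\cdot n!\le\Lambda$.

Suppose $\|\varphi_b-\varphi\|\le\gamma$. Then $\varphi_b-\varphi$ is a constant plus $\sum_id_i\psi_i$, with $|d_i|\le2\gamma$. Eliminating $\psi_1$ writes $\varphi_b$ as a constant plus $b'\cdot F$, where
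\begin{equation}\label{eq:slack2}
b'_1=4\Big(1+\frac{d_1}{\lambda_1}\Big)\ge3,\qquad \sum_{i\ge2}|b'_i|=8\sum_{i\ge2}\Big|d_i-\frac{d_1\lambda_i}{\lambda_1}\Big|\le32n\gamma=\frac12.
\end{equation}
The vector $b'$ is a positive multiple of $M^{-\top}b$, so $F$ captures $b$.

\emph{Rounding.} The convex set $S$ has volume $\nu$ and lies in a cube of side $12$. It therefore contains a segment of length $\nu/12^{n-1}$ parallel to each axis. Since $|F_i|\le1$ on $S$, the entries of $M$ and $F(0)$ have size at most $\Lambda^{O(1)}$. The columns of $M^{-1}$ are $4r_1/\lambda_1$ and $8(r_i-\lambda_ir_1/\lambda_1)$ for $i\ge2$, so its entries are $O(n)$.

Round all entries to multiples of $1/N$. In the first row of $M$, round the first entry up and the others toward zero, which preserves steepness. Since $\xi=o+M^{-1}(F(\xi)-F(o))$, the rounded chart has the form $(I+Z)F+\zeta$, where the entries of $Z$ and $\zeta$ have size at most $n^{O(1)}/N$. The vector $b'$ becomes $(I+Z)^{-\top}b'$. The determinant bound, \eqref{eq:slack1}, and \eqref{eq:slack2} each exceed what is required by a constant factor. For large $C_0$, the rounded charts therefore capture all steep vectors and satisfy (a)--(c).
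\end{proof}

The \emph{list of $K$} is the lexicographically first list with these properties.

\paragraph{The recursive procedure.}
Put $W_k=(256N^2)^k$. The procedure $\Raise_k$ works in a \emph{frame}, which is an invertible affine map $\Phi(\xi)=P\xi+\Phi(0)$ with $\Phi(\Xi)\subseteq Q$. It receives steep vectors $a=P^{-\top}u$, where $u$ is the direction of a query. It returns once it has established that $\Phi_1\ge1$ on $\Xi$.

$\Raise_0$ takes its first vector $a$ and probes at level $2a_1-a\cdot\Phi(0)$. After an acceptance it returns. After a rejection the whole search outputs $G=P^\top P/(25n)$ and $m=\Phi^{-1}(0)$.

For $k\ge1$, $\Raise_k$ starts with $K=Q$ and no child. It handles each vector $a$ as follows.
\begin{enumerate}
\item With probability $1/(2NW_{k-1})$, discard any running child. Take the first chart $F$ in the list of $K$ that captures $a$, and start a child $\Raise_{k-1}$ in the frame $F\circ\Phi$.
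\item Otherwise, if a child is running and its chart captures $a$, pass $M^{-\top}a$ to it.
\item If the child returns, replace $K$ by $K\cap\{F_1\ge1\}$ and erase the child. Return if now $K\subseteq\{\xi_1\ge1\}$.
\end{enumerate}

\paragraph{The search.}
Set
\[
\eta=\frac1{8n},\qquad k=\Big\lfloor\frac{\ell}{20\log N}\Big\rfloor,\qquad Y=2^{\lfloor\ell/4\rfloor}.
\]
Choose the factor $L$ so that the anchor is $e=(1,0,\dots,0)$. All eligible directions are then steep. The map $\xi\mapsto e/2+\xi/16$ sends the unit ball into $Q\cap\{\xi_1<1\}$. The nested search runs $\Raise_k$ in this frame and halts if it returns.

The search passes only every $Y$-th fed round to $\Raise_k$ and uses the other fed rounds for computation. To price a passed round at once, it stores the inverse frame of the waiting $\Raise_0$, if there is one, and probes whenever $P^{-\top}u$ is steep. The vector is routed through the levels afterwards. If it does not reach $\Raise_0$, the acceptance is ignored. A rejection yields the certificate above in either case.

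A scale $j$ is \emph{deep} if
\[
N^{C_1}\le\ell_j\le(\log T)/N^{C_1}.
\]
Algorithm~1 uses the nested search at deep scales and the ladder search at all others. Since the $\ell_j$ double, only $O(\log N)=O(n\log n)$ scales are not deep.

\subsection{Performance Analysis}

\subsubsection{Time and Space Complexities}\label{sec:complexity}

\emph{The outer mechanism.} Computing $\sigma$, the scale, and a central cut takes $O(n^2)$ operations. So does testing eligibility, because $u\cdot e=x^\top Bx_0/(ss_0)$, where $x_0$ and $s_0$ belong to the anchor. A fusion takes $O(n^3)$ operations, spread over $n$ rounds. These steps, and the ladder search, use $O(n^2)$ numbers.

\emph{The nested search.} By Lemma~\ref{lem:cover}(c), a level makes at most $N$ cuts. Its polyhedron and its list therefore occupy $N^{O(1)}$ bits. Each requirement on a candidate list is an existential sentence over the reals of size $N^{O(1)}$, or the negation of one. Such sentences are decidable in polynomial space~\cite{canny}. Enumeration thus finds the list of $K$ with $N^{O(1)}$ bits and $2^{N^{O(1)}}$ operations.

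At a deep scale, the whole stack occupies $kN^{O(1)}\le\log T$ bits, for large $C_1$. Only the deepest frame and its inverse are stored. They are compositions of $k$ rational charts, or their inverses, with the root map, so each of their entries also has $kN^{O(1)}$ bits and fits in $O(1)$ words. Between two passed rounds, the search needs at most $k\,2^{N^{O(1)}}$ operations. Since $\ell\ge N^{C_1}$, this is less than $Y-1$, and one operation per fed round suffices. The initial computation of $L$ fits in the same budget. A probe takes $O(n^2)$ operations.

\emph{Precision.} Lemma~\ref{lem:updates} below applies to every prefix of the run and bounds the number of updates by $O(n^2\log T)$. An update enlarges $\|A\|$ by a factor of at most $1+O(n^{-2})$. A cut increases $\|A^{-1}\|$ by at most $w_0^{-2}$. A fusion at scale $j$ increases it by at most $z_j^{-2}$, by Lemma~\ref{lem:potential}. Hence $\|A\|$, $\|A^{-1}\|$, and $\|c\|$ remain $T^{O(1)}$. Standard factorization and inversion with $O(\log T)$ bits then achieve any prescribed error $T^{-O(1)}$.

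These errors are harmless. Errors in an update are absorbed by the outward rounding. Errors in $u$ and in a probe are absorbed by the margin in \eqref{eq:probe}, and the recursion treats the rounded $u$ exactly. The value $\sigma^2$ is exact, and $\underline p$ is rounded down by at most $1/T$. The analysis needs the eligibility test only to admit all directions within $\eta/2$ of the anchor and none beyond $\eta$.

Algorithm~1 therefore uses $O(n^2)$ operations per round and $O(n^2\log T)$ bits.

\subsubsection{Worst-Case Regret}

We first show that an epoch costs a constant in expectation (Lemmas~\ref{lem:restart}--\ref{lem:epoch}). We then count the epochs (Lemmas~\ref{lem:potential} and~\ref{lem:updates}). One restart argument serves both the outer mechanism and every level of the recursion.

\begin{lemma}\label{lem:restart}
Fix a finite sequence of items, each with a type. Type $i$ has a weight $\pi_i>0$ and an integer demand $\tau_i\ge1$, where $\sum_i\pi_i\tau_i\le1/2$. Each item is marked independently, with probability equal to its weight. A marked item kills the running job and starts a new one with fresh coins. Suppose that a job started by an item of type $i$, if not killed, finishes by the $\tau_i$-th later item of that type with probability at least $1/2$. Then the expected total weight of the items up to the first finish, or up to the end of the sequence if no job finishes, is at most $48$.
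\end{lemma}

\begin{proof}
Every weight is at most $1/2$. Split the sequence into consecutive blocks of weight in $[1,3/2]$, followed by at most one lighter block. In a full block, call an item of type $i$ \emph{early} if at least $\tau_i$ items of its type follow it in the block. The other items weigh at most $\sum_i\pi_i\tau_i\le1/2$ in total, so the early ones weigh at least $1/2$.

We have $1-\pi\ge4^{-\pi}$ for $0\le\pi\le1/2$. An item of weight $\pi$ is therefore the only marked item of its block with probability at least $\pi/8$. These events are disjoint. So with probability at least $\frac12\cdot\frac18\cdot\frac12=\frac1{32}$, some job starts and finishes inside the block, whatever happened before. The expected weight is at most $32\cdot\frac32=48$.
\end{proof}

\begin{lemma}\label{lem:search}
Assume $\theta^*\in\mathcal E(c,A)$. At every scale $j$, the deductions and certificates of the search are valid. Each certificate has gain at least $g_j$, where $g_j=\Omega(\ell_j)$ at deep scales and $g_j=\ell_j/(4n)$ at other scales. Moreover, there is an integer $\tau_j$ with
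\begin{equation}\label{eq:budget}
(9/\eta_j)^n\,\tau_j\le w_j^{-3/4}
\end{equation}
such that, on any fixed sequence of $\tau_j$ fed rounds, the dry run halts with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Ladder search.} Validity was checked in its description. The dry run halts within $\tau=3/\eta$ fed rounds. Since $(n+1)/(4n)\le1/3$, the left side of \eqref{eq:budget} is at most $3\cdot9^n2^{\ell/3}\le2^{3\ell/4}$. The gain is at least
\[
(n-1)\ln(1-\omega)+\ln\frac{\omega}{36\eta^2}\ \ge\ (2\ln2)\frac{\ell}{4n}-O(\log n)\ \ge\ \frac\ell{4n},
\]
because $\ell\ge C_2n\log n$.

\emph{Nested search: validity.} At every level, we maintain that $\Phi(\Xi)\subseteq K$ and that $K$ is admissible until the level returns. By Lemma~\ref{lem:cover}(a), the frame of a child maps $\Xi$ into $Q$. If the child's conclusion is correct, the new cut retains $\Phi(\Xi)$. The cut also preserves $K+Q\subseteq K$, because its normal is steep. It remains to check $\Raise_0$.

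Its matrix $P$ is a product of $k$ chart matrices and $I/16$. Thus $\|P\|\le N^{2k}\le2^{\ell/10}$ and $|\det P|\ge\Lambda^k/16^n$. If $a=P^{-\top}u$ is steep, then $\|u\|\le\frac32\|P\|a_1$, and so $a_1\ge4w$. Note that $u\cdot\xi=a\cdot\Phi(\xi)-a\cdot\Phi(0)$. By \eqref{eq:probe} and \eqref{eq:steep}, the following hold on $\Xi$:
\begin{align*}
\text{acceptance}&\ \Longrightarrow\ a\cdot\Phi\ge\tfrac32a_1\ \Longrightarrow\ \Phi_1\ge1,\\
\text{rejection}&\ \Longrightarrow\ a\cdot\Phi\le\tfrac52a_1\ \Longrightarrow\ \Phi_1\le5\ \Longrightarrow\ \|\Phi\|^2\le25n.
\end{align*}
Both the return and the certificate are therefore valid. The gain is at least
\[
\ln\det(\omega G/4)\ge2k\ln\Lambda-O(n\log n)=\Omega(\ell),
\]
since $\log N=O(\log\Lambda)$.

\emph{Nested search: halting.} We show by induction on $i$ that, on any fixed sequence of $W_i$ steep vectors, the dry run of $\Raise_i$ returns with probability at least $1/2$. This is clear for $i=0$.

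For $i\ge1$, condition on the history up to the start or up to any cut. Give each remaining vector the type of the first chart in the current list that captures it. There are at most $N$ types, each of weight $1/(2NW_{i-1})$ and demand $W_{i-1}$. A child that is not killed receives a fixed sequence, which includes all later vectors of its type. So Lemma~\ref{lem:restart} applies, and at most $96NW_{i-1}$ vectors are consumed in expectation up to the next cut.

By Lemma~\ref{lem:cover}(c), each cut removes from $Q(6)$ a new part of volume at least $\vol(Q(6))/N$. The level therefore returns after at most $N$ cuts. It consumes at most $96N^2W_{i-1}<W_i/2$ vectors in expectation, and Markov's inequality completes the induction.

We may thus take $\tau=YW_k\le2^{\ell/4}N^{3k}\le2^{\ell/2}$. Since $(72n)^n\le2^{\ell/4}$, \eqref{eq:budget} follows.
\end{proof}

\begin{lemma}\label{lem:epoch}
Condition on the history before an epoch, and assume $\theta^*\in\mathcal E(c,A)$. The expected regret of the rounds of this epoch that are not narrow is $O(1)$.
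\end{lemma}

\begin{proof}
The epoch contains at most one live wide round and at most one rejected probe. Each costs at most $1$. The rounds spent computing a fusion cost at most $3nw_0\le1$ in total. Every other live round of scale $j$ ends in a sale and costs at most $3w_j$. It remains to bound the sum of these $w_j$ before the first rejected probe.

Freeze the ellipsoid, and list the future live rounds that have a scale. The list is fixed because the adversary is oblivious. For each $j$, partition the unit sphere into at most $(9/\eta_j)^n$ cells of diameter at most $\eta_j/2$, using a maximal $\eta_j/4$-separated set. Let the type of a round be its scale and the cell of its direction, with weight $w_j$ and demand $\tau_j$. By \eqref{eq:budget}, the sum of weight times demand over all types is at most $\sum_jw_j^{1/4}\le1/2$.

A search is fed every later listed round of its anchor's type until it is discarded. By Lemma~\ref{lem:search}, the dry runs, restarted as in Step~6, satisfy the hypothesis of Lemma~\ref{lem:restart}. Rounds that are not live either change nothing, end the epoch, or contain a rejected probe. Hence the real execution agrees with the dry one until a probe is rejected or the epoch ends. A real search cannot halt, so this happens no later than the first dry halt. The expected sum of the weights is at most $48$.
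\end{proof}

To count epochs, we use the nonnegative potentials
\[
\Gamma_z=\ln\det(I+A/z^2).
\]
They are ellipsoidal counterparts of the inflated volumes in~\cite{liu}. Put $z_*=w_0/3$.

\begin{lemma}\label{lem:potential}
Every update keeps $\theta^*$ in the ellipsoid. In addition:
\begin{enumerate}
\item[(i)] An update raises each $\Gamma_z$ by at most $1$.
\item[(ii)] A central cut lowers $\Gamma_{z_*}$ by at least $1/(5n)$, and a fusion raises it by at most $1/(5n)$.
\item[(iii)] A fusion at scale $j$ has $G'\preceq z_j^{-2}I$ and lowers $\Gamma_{z_j}$ by at least $g_j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A central cut retains the correct half. For a fusion, the function \eqref{eq:fusion} is at most $1$ at $\theta^*$. It equals $(\theta-c')^\top(A')^{-1}(\theta-c')$ plus a nonnegative constant. So $\theta^*$ is retained. Rounding adds at most $n\omega$ to each potential.

For a central cut, put $b=Ax/\sigma$. Cauchy--Schwarz gives $b^\top(A+z^2I)^{-1}b\ge\sigma^2/(\sigma^2+z^2)$. Also,
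\[
A'+z^2I\preceq\frac{n^2}{n^2-1}\Big(A+z^2I-\frac2{n+1}bb^\top\Big).
\]
By the matrix determinant lemma, $\Gamma_z$ changes by at most
\[
\frac n{n^2-1}-\frac2{n+1}\cdot\frac{\sigma^2}{\sigma^2+z^2}+n\omega .
\]
This is at most $1$. For $z=z_*$ we have $\sigma>3z$, and the change is at most $\frac{1.5-1.8}{n+1}+n\omega\le-\frac1{5n}$. A fusion has $A'\preceq A/(1-\omega)$, so it raises each potential by at most $3n\omega\le1/(5n)$. This proves (i) and (ii).

For (iii), write $z=z_j$. The certificate holds at both points $\theta^*\pm zd$, for every unit vector $d$. The triangle inequality gives $z^2d^\top G'd\le1$, which is the first claim. The function
\[
f(H)=H(I+z^2H)^{-1}=z^{-2}\big(I-(I+z^2H)^{-1}\big)
\]
is concave in the semidefinite order for $H\succeq0$, because matrix inversion is convex. We have $f(A^{-1})=(A+z^2I)^{-1}=2B^{-1}$ and $f(G')\succeq G'/2$. Therefore
\[
(A'+z^2I)^{-1}\succeq2(1-\omega)B^{-1}+\frac\omega2G'=2L^{-\top}\Big((1-\omega)I+\frac\omega4G\Big)L^{-1}.
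\]
Taking determinants shows that, before rounding, $\Gamma_z$ falls by at least the gain of the certificate.
\end{proof}

\begin{lemma}\label{lem:updates}
In every run, the number $U$ of updates is $O(n\log\log T+n^3\log n)$. It is also $O(n^2\log T)$.
\end{lemma}

\begin{proof}
Let $U_j$ count the fusions at scale $j$. Since $\ell_0\ge\log n$, the initial values of $\Gamma_{z_*}$ and $\Gamma_{z_j}$ are $O(n\ell_0)$ and $O(n\ell_j)$. The potentials remain nonnegative. Lemma~\ref{lem:potential} therefore gives
\[
U\le O(n^2\ell_0)+2\sum_{j<J}U_j,\qquad g_jU_j\le O(n\ell_j)+U.
\]
We have $\sum_{j<J}1/g_j\le O(n)\sum_{j<J}1/\ell_j\le1/4$ for large $C_2$. Substituting the second inequality into the first and absorbing $U/2$ yields
\[
U=O\Big(n^2\ell_0+\sum_{j<J}\frac{n\ell_j}{g_j}\Big).
\]
The first term is $O(n^3\log n)$. Each of the $O(\log\log T)$ deep scales contributes $O(n)$. Each of the $O(n\log n)$ other scales contributes $O(n^2)$. This proves the first bound.

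If $J=0$, then $U=O(n^2\ell_0)=O(n^2\log T)$. If $J\ge1$, then $\log T\ge n\log n$, and the first bound implies the second.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\theta^*$ and every sequence of queries and reserve prices fixed in advance, Algorithm~1 has expected regret
\[
O\big(\min\{\,n\log\log T+n^3\log n,\ \ n^2\log T\,\}\big).
\]
In every run, it performs $O(n^2)$ word operations per round and uses $O(n^2\log T)$ bits of memory.
\end{theorem}

\begin{proof}
By induction over updates, Lemmas~\ref{lem:search} and~\ref{lem:potential} keep $\theta^*$ in the ellipsoid. Each narrow round costs at most $3/T$. By Lemma~\ref{lem:epoch}, the other rounds cost $O(1)$ per epoch in conditional expectation. There are at most $U+1$ epochs, and Lemma~\ref{lem:updates} bounds $U$ in every run. Summing over epochs gives the regret bound. The resource bounds were proved in Section~\ref{sec:complexity}.
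\end{proof}

The same proof shows that using the ladder search at every scale, which is much simpler to implement, gives expected regret $O(n^2\log\log T+n^3\log n)$.

\section{Extension to Uncertainty and Short Horizons}\label{sec:ext}

Now let $v_t=x_t\cdot\theta^*+\delta_t\le1$, where $|\delta_t|\le\delta$ and $\delta$ is known. This is the bounded form to which~\cite{niu} reduces subGaussian noise. Regret is still given by \eqref{eq:regret}. Here the adversary may choose $(x_t,q_t,\delta_t)$ adaptively, before the coin of round $t$ is tossed.

Cosson et al.~\cite{cosson} minimize absolute error by randomizing between two guesses and maintaining an ellipsoid that may expand and need not contain $\theta^*$. We adapt their idea to revenue and reserve prices, with a log-determinant potential in place of their trace potential.

\paragraph{Algorithm 2.}
Let $\epsilon=\max\{\delta,1/T\}$. We may assume $\epsilon\le1/2$, since otherwise the bound below is trivial. Start with $c=0$ and $A=n^2I$. For a query $x$, let $\sigma=\sqrt{x^\top Ax}$. A \emph{move} $(\mu,\alpha)$ is the simultaneous update
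\[
c\gets c+\mu Ax/\sigma,\qquad A^{-1}\gets A^{-1}+\alpha xx^\top/\sigma^2 .
\]
Put $p^\pm=x\cdot c\pm2\max\{\sigma,\epsilon\}$. If $\sigma\ge\epsilon$, let $\beta=1/100$ and propose $p^+$ with probability $1/2$. If $\sigma<\epsilon$, let $\beta=0$ and propose $p^+$ with probability $\epsilon$. With the remaining probability propose $p^-$. Post the larger of the proposal and $q_t$, and then act as follows.
\begin{itemize}
\item After a sale with proposal $p^-$, make the move $(0,\beta)$.
\item After a sale with proposal $p^+$, make the move $(1,-\beta)$.
\item After a rejection with proposal $p^->q_t$, make the move $(-1,0)$.
\end{itemize}
In all other cases, and whenever $x=0$, make no move.

\begin{theorem}\label{thm:noise}
Algorithm~2 has expected regret $O(n\log T+\delta T)$. It stores $O(n^2)$ real numbers and performs $O(n^2)$ real arithmetic operations per round.
\end{theorem}

\begin{proof}
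The resource bounds follow from the Sherman--Morrison formula. A round with $x=0$ costs at most $\epsilon$, so assume $x\ne0$. Put
\[
\Psi=(\theta^*-c)^\top A^{-1}(\theta^*-c)+20\ln\det A,\qquad r=x\cdot(\theta^*-c)/\sigma .
\]
The move $(\mu,\alpha)$ changes $\Psi$ by $(1+\alpha)(r-\mu)^2-r^2-20\ln(1+\alpha)$. The three moves thus change it, respectively, by
\[
\Delta_1=\beta r^2-20\ln(1+\beta),\quad
\Delta_2=-\beta r^2-(1-\beta)(2r-1)-20\ln(1-\beta),\quad
\Delta_3=2r+1 .
\]
Note that $v_t\ge p^+$ implies $r\ge1$, and that $v_t<p^-$ implies $r<-1$ and $\Delta_3<-1$. We claim that, in expectation over the round's coin,
\begin{equation}\label{eq:drift}
\E R_t\le5\epsilon-20\,\E[\text{change in }\Psi].
\end{equation}
If the round is not live, then $R_t=0$ and only the third move is possible, so \eqref{eq:drift} holds. In a live round, a sale occurs exactly when the proposal is at most $v_t$. We use $R_t\le1$ and distinguish three cases.

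\emph{Case 1 ($v_t<p^-$).} The third move occurs with probability at least $1/2$, and no other move occurs. The expected change is at most $-1/2$.

\emph{Case 2 ($p^-\le v_t<p^+$).} If $\sigma\ge\epsilon$, then $|r|\le3$ and $\Delta_1\le0.09-0.19$. The expected change is at most $-1/20$. If $\sigma<\epsilon$, then $\Psi$ is unchanged and $\E R_t\le4\epsilon+\epsilon$.

\emph{Case 3 ($v_t\ge p^+$).} If $\sigma\ge\epsilon$, the terms in $r^2$ cancel, and the expected change is
\[
\tfrac12(\Delta_1+\Delta_2)=-\tfrac12(1-\beta)(2r-1)-10\ln(1-\beta^2)\le-0.4 .
\]
If $\sigma<\epsilon$, the expected change is $-\epsilon(2r-1)\le-\epsilon r$, while $R_t\le v_t-p^-\le\epsilon r+3\epsilon$.

This proves \eqref{eq:drift}. Initially $\Psi\le1+40n\ln n$. At all times $\|A^{-1}\|\le1+T/\epsilon^2$, so $\Psi\ge-20n\ln(1+T^3)$. Summing \eqref{eq:drift} over the rounds proves the theorem.
\end{proof}

\section{Related Work}\label{sec:related}

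\subsection{Data Market Design}

Ghosh and Roth~\cite{ghosh} studied payments for privacy loss. Li et al.~\cite{li} combined such payments with arbitrage-free prices for noisy linear queries, and Chawla et al.~\cite{chawla} optimized the revenue of query prices when the buyers' values are known. Niu et al.~\cite{niu} considered unknown values that are learned from sales. We take from them the model, the treatment of reserve prices in the regret, and the budget of quadratic time and space.

\subsection{Contextual Dynamic Pricing}

Kleinberg and Leighton~\cite{kl} established the rate $\Theta(\log\log T)$ for a single product. Our ladder search applies their ascending search to nearly parallel queries. For differentiated products, Cohen et al.~\cite{cohen} introduced the ellipsoid mechanism, and Lobel et al.~\cite{lobel} reduced the regret to $O(n\log T)$. Paes Leme and Schneider~\cite{leme} obtained $O(n^4\log\log T)$ using intrinsic volumes. The closest work is that of Liu et al.~\cite{liu}, from which we borrow the doubly exponential scales, the inflated knowledge sets, and the aim of confining a rejection to a cap of small volume. Both~\cite{leme} and~\cite{liu} compute with the full set of consistent weight vectors. Our contribution is to reach such caps after forgetting almost all of that set's description.

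For absolute error, Cosson et al.~\cite{cosson} recently obtained the optimal $O(\sqrt n)$ loss in the unit ball with quadratic time and space, and Sakaue~\cite{sakaue} treated noisy comparisons. These guarantees do not limit how often a guess is slightly too high, which is the main cost in pricing.

\subsection{Convex Geometry and Limited Memory}

Economic cap coverings are due to Ewald, Larman, and Rogers~\cite{elr} and to B\'ar\'any and Larman~\cite{bl}. Combining two ellipsoids through a convex combination of their quadratic forms goes back to Schweppe~\cite{schweppe}. In convex optimization, Marsden et al.~\cite{marsden} showed that small memory can force many oracle calls. Blanchard et al.~\cite{blanchard} saved memory with a recursive cutting-plane method in which inner levels supply cuts to outer ones. Their recursion is over blocks of variables, and it can call the oracle again to recover forgotten constraints. Ours is over caps, and it must use whichever queries arrive.

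\section{Conclusion}\label{sec:conclusion}

We have shown that a broker facing arbitrary reserve prices can attain the optimal $O(n\log\log T)$ regret, up to an additive $O(n^3\log n)$, with the time and space of the ellipsoid mechanism. Our analysis leaves two questions: whether the additive term can be made nearly linear in $n$ with the same resources, and how much memory is needed when consumers adapt their queries to earlier prices.

\end{document}
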